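# Continuous Invariance Learning Beyond the First Moment: Sharp Rates on Unseen Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

Continuous Invariance Learning (CIL; Lin et al., 2024) seeks features given which the label does not help to predict a continuous domain index. Its main theorem equates a zero penalty with the agreement of one conditional moment on the training domains. We first show that no fixed number of moments rules out spurious features. We then study distributions that depend analytically on a $d$-dimensional parameter drifting along an unknown path. For every measurable featurizer, a higher-order CIL penalty controls full conditional invariance, in total variation, on all domains, including unseen ones. The optimal exponent is $\omega/2$, where $\omega\in[0,1]$ is positive exactly when the path is non-pluripolar. We prove that Brownian drift and all its iterated integrals have this property almost surely, in every dimension. Finally, under a standard identification condition, the minimax rate for learning the invariant predictor among $M$ candidates, from $n$ domains with one sample each, is $n^{-\omega/(1+\omega)}+(\log M/n)^{\omega}$, up to an arbitrarily small change in the exponents.

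## 1 Introduction

Invariance learning looks for a featurizer $\Phi$ such that the law of the label $y$ given $\Phi(x)$ is the same in all domains (Arjovsky et al., 2019). When the domain index $t$ is time, each domain may contribute a single sample, and the test domains lie outside the training window. For this setting, Lin et al. (2024) proposed CIL, which compares a regression of $t$ on $\Phi(x)$ with a regression of $t$ on $(\Phi(x),y)$. Their Theorem 2 says that the two losses agree if and only if $\mathbb E[t\mid\Phi(x)]=\mathbb E[t\mid\Phi(x),y]$.

**A case study on CIL.** This identity concerns one moment, at the population level, on the training domains. In Section 2 we give a Colored-MNIST-type problem in which every featurizer satisfies it, so that CIL reduces to ordinary risk minimization. The same happens with any fixed number of moments.

**The limits of existing remedies.** Kernel criteria characterize full conditional independence (Huang et al., 2022; Pogodin et al., 2023), but only under the training distribution. For analytic families, Kamath et al. (2021) extend exact invariance to unseen domains when the training parameters have positive Lebesgue measure. A scalar index, however, traces only a curve through the parameter space, and finite data give only approximate invariance.

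**Our approach.** We let the number of moments grow and ask how far smallness propagates from the curve. The answer comes from pluripotential theory. Our contributions are as follows.

- For analytic families, the penalty of order $k$ bounds the total variation failure of invariance on every domain, simultaneously for all measurable featurizers and for discrete or continuous labels. We find the optimal exponent for every Hölder path (Theorem 2).
- The exponent is almost surely positive for Brownian drift and for its iterated integrals, which can have any finite smoothness. One time axis therefore certifies invariance under a $d$-dimensional family of shifts, for any $d$ (Theorem 3).
- We determine the minimax exponents for learning the invariant predictor with one sample per domain. They are attained by an estimator that knows neither the family, nor the path, nor $d$ (Theorem 4).

## 2 Difficulty of Moment Matching in Continuous Domain Tasks

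### 2.1 Preliminaries

**Notations.** Inputs, labels and features take values in standard Borel spaces. The domains are laws $P_\theta$ of $(x,y)$, where $\theta$ ranges over a compact box $\Theta\subset\mathbb R^d$ with nonempty interior. Training follows a path $\gamma:[0,1]\to\Theta$ that is Hölder continuous with some exponent $\beta>0$:
$$t\sim\mathrm{Unif}[0,1],\qquad (x,y)\mid t\sim P_{\gamma(t)}.$$
We write $P,\mathbb E$ for this training law and $\mathbb E_\theta$ for expectation under $P_\theta$. The set of training parameters is $K=\gamma([0,1])$. The learner sees $n$ independent copies of $(x,y,t)$, with empirical mean $\hat{\mathbb E}$.

Let $\psi_0=1,\psi_1,\dots$ be the orthonormal Legendre polynomials on $[0,1]$, so that $|\psi_j|\le\sqrt{2j+1}$ there. Let $\Pi_k$ be the orthogonal projection of $L^2[0,1]$ onto the span of $\psi_0,\dots,\psi_k$. We write $\|U\|_E=\sup_E|U|$.

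**Invariance.** For $Z=\Phi(x)$, the *invariance gap* is
$$\Delta(\Phi)=\sup_{\theta\in\Theta}\ \mathbb E_\theta\,\mathrm{TV}\big(P_\theta(y\in\cdot\mid Z),\,P(y\in\cdot\mid Z)\big).$$
Our bounds hold for any version of $P(y\in\cdot\mid Z)$. A zero gap means that the conditional law seen in training is correct in every domain.

**The CIL penalty.** With $\psi_{1:k}=(\psi_1,\dots,\psi_k)$, define
$$V_k(\Phi)=\min_h\mathbb E\|\psi_{1:k}(t)-h(Z)\|_2^2-\min_g\mathbb E\|\psi_{1:k}(t)-g(Z,y)\|_2^2 .$$
As in Lin et al. (2024), the classes of heads $h,g$ are assumed to contain the conditional means. Since $\psi_1(t)=\sqrt{12}\,(t-1/2)$, their penalty is $V_1/12$.

### 2.2 The Risks of a Fixed Number of Moments

Let $y$ be a fair bit and $x=(x_v,x_s)$ a pair of bits, conditionally independent given $y$. The invariant bit $x_v$ equals $y$ with probability $3/4$. The spurious bit $x_s$ equals $y$ with probability $\pi(\theta)$. Take $\Theta=[0,3]$ and $\gamma(t)=t$.

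**Proposition 1.** *For every $k$ there is a polynomial $\pi:[0,3]\to(0,1)$ such that $V_k(\Phi)=0$ for all $\Phi$, the optimal training classifier is $x_s$, and its accuracy in domain $\theta=3$ is at most $0.15$.*

The proof is in Appendix C. Even for polynomial drift, then, the order $k$ must be allowed to grow.

## 3 Our Method

**Formulation.** At the population level we use $V_k$ with large $k$. The only change to CIL is that the two heads have $k$ outputs.

**Algorithm.** For finite samples, let $y\in[0,1]$, let $\mathcal F$ be a class of at most $M$ predictors with values in $[0,1]$, and put $\ell_f=(y-f(x))^2$. We take
$$\hat f\in\arg\min_{f\in\mathcal F}\hat{\mathbb E}\,\ell_f\quad\text{s.t.}\quad\big|\hat{\mathbb E}[\ell_f\,\psi_j(t)]\big|\le 2\sqrt{\frac{(2j+1)\log n}{n}},\quad 1\le j\le n. \tag{1}$$
If no predictor is feasible, $\hat f\in\mathcal F$ is arbitrary.

**Remark.** Program (1) corresponds to CIL with very small heads. If $h$ is constant and $g$ is affine in $\ell_f$, then coordinate $j$ contributes $(\mathbb E[\ell_f\psi_j])^2/\mathrm{Var}(\ell_f)$ to the penalty. It can also be read as a continuous form of REx (Krueger et al., 2021). The tolerance in (1) does not grow with $M$, and our proof of the optimal rate relies on this.

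### 3.1 Theoretical Analysis

We begin with an elementary fact that needs no model for the drift. Its case $k=1$ is Theorem 2 of Lin et al. (2024).

**Lemma 1.** *We have*
$$V_k(\Phi)=\sum_{j=1}^k\mathbb E\big(\mathbb E[\psi_j(t)\mid Z,y]-\mathbb E[\psi_j(t)\mid Z]\big)^2.$$
*It vanishes for every $k$ if and only if $y\perp t\mid Z$.*

Any statement about unseen domains needs an assumption linking them to the training domains. Fix a bounded convex open set $\Omega\subset\mathbb C^d$ that contains $\Theta$ and is closed under complex conjugation. Fix also $B\ge3$.

**Assumption 1 (analytic family).** There are a probability measure $\nu$ and complex-valued functions $p_\theta(x,y)$, $\theta\in\Omega$, such that:

- $dP_\theta=p_\theta\,d\nu$ for $\theta\in\Theta$;
- $\|p_\theta\|_{L^2(\nu)}\le B$ for $\theta\in\Omega$;
- $\theta\mapsto\int Gp_\theta\,d\nu$ is holomorphic on $\Omega$ for every bounded measurable $G$.

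This covers Gaussian mean shifts and mixtures with polynomial weights. For small enough $\Omega$, it also covers exponential families with a bounded statistic. It requires no smoothness in $x$, and it allows covariate shift.

By convention, plurisubharmonic (psh) functions are not identically $-\infty$. The basic example is $\log|U|$ with $U$ holomorphic. A set is *pluripolar* if some psh function on $\mathbb C^d$ equals $-\infty$ on it. Call $v$ *admissible* if it is psh on $\Omega$, $v\le0$, and $v\le-1$ on $K$. Define
$$\omega=-\sup\{v(\theta):\ \theta\in\Theta,\ v\text{ admissible}\}\in[0,1].$$
Thus $-\omega$ is the supremum over $\Theta$ of the classical relative extremal function of $K$. Constants in the theorems depend only on $(\Theta,\Omega,\gamma,B)$ and the stated exponents.

**Theorem 2.**

*(i) Let $0<a<\omega$ and $s>0$. There is $C$ such that, for every family satisfying Assumption 1, every $k\ge1$ and every measurable $\Phi$,*
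$$\Delta(\Phi)\le C\big(V_k(\Phi)^{a/2}+k^{-s}\big).$$

*(ii) Let $b>\omega$. For all small $\varepsilon>0$ there are a family satisfying Assumption 1 and a featurizer $\Phi$ with $\sup_kV_k(\Phi)\le2\varepsilon^2$ and $\Delta(\Phi)\ge\varepsilon^b/4$.*

*(iii) We have $\omega>0$ if and only if $K$ is not pluripolar. In that case, if $\Omega$ is the polydisc of radius $R$ about the origin, then $\omega\ge1-O(1/\log R)$ as $R\to\infty$.*

The proof is in Appendix E.

**The advantage over first-moment matching.** Part (i) controls the entire conditional law, tolerates a nonzero penalty, and applies to domains that training never visits. Its constant does not depend on the dimension or complexity of $\Phi$. Although the path may be rough, the truncation error decays faster than every power of $k$. Part (ii) shows that the exponent $\omega/2$ cannot be exceeded.

**Which paths are informative?** For $d\ge2$, a line or any polynomial curve is pluripolar, so one might expect a scalar index to certify only one-parameter families. Random drift behaves differently. Let $W$ be standard Brownian motion in $\mathbb R^d$, let $r\ge0$ be an integer, and put
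$$X(t)=\int_0^t\frac{(t-u)^r}{r!}\,dW(u).$$
This is Brownian motion integrated $r$ times. Its paths are $C^r$.

**Theorem 3.** *Let $\gamma=\gamma_0+\Sigma X$, where $\Sigma$ is an invertible real matrix and the trend $\gamma_0:\mathbb R\to\mathbb R^d$ extends to an entire map. For every $d$ and $r$, almost surely, the image under $\gamma$ of every nondegenerate subinterval of $[0,1]$ is non-pluripolar in $\mathbb C^d$.*

The proof is in Appendix F.

**Finite samples.** We next state the condition that singles out the invariant predictor.

**Assumption 2 (invariant predictor).** In Assumption 1, $\nu=P_{\theta_0}$ for some unknown $\theta_0\in\Theta$. The function $f^*(x)=\mathbb E_{\theta_0}[y\mid x]$ belongs to $\mathcal F$, and $\mathbb E_\theta\ell_{f^*}$ is constant on $\Theta$. Moreover, $\|p_\theta\|_{L^q(\nu)}\le B^q$ for all $q\ge2$ and $\theta\in\Theta$.

For example, suppose that the law of $(x_v,y)$ is fixed and that in some domain the spurious features add no information about $y$. Then $f^*=\mathbb E[y\mid x_v]$, and its risk is constant. The existence of such a domain is also assumed by Ahuja et al. (2021). It need not lie on the training path, and we impose no lower bound on the variation of spurious correlations. The moment condition holds for Gaussian shifts.

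We measure performance by the worst-domain excess risk
$$\mathcal E(f)=\sup_{\theta\in\Theta}\mathbb E_\theta[\ell_f-\ell_{f^*}]\ \ge\ \|f-f^*\|_{L^2(\nu)}^2 . \tag{2}$$
The inequality follows by taking $\theta=\theta_0$. It shows that $f^*$ minimizes the worst-domain risk.

**Theorem 4.** *Let $n\ge2$ and $2\le M\le e^n$.*

*(i) For $0<a<\omega$, under Assumptions 1 and 2, the estimator (1) satisfies*
$$\mathbb E\,\mathcal E(\hat f)\le C\Big[n^{-a/(1+a)}+\Big(\frac{\log M}{n}\Big)^{a}\Big].$$

*(ii) For $b>\omega$, there is a class $\mathcal F$ with $|\mathcal F|\le M$ for which the following holds. For every estimator $\tilde f$, even one that knows $\gamma$ and may leave $\mathcal F$, some family satisfying Assumptions 1 and 2 has*
$$\mathbb E\|\tilde f-f^*\|_{L^2(\nu)}^2\ge c\Big[n^{-b/(1+b)}+\Big(\frac{\log M}{n}\Big)^{b}\Big].$$

*The constants $C,c>0$ do not depend on $n$ or $M$.*

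The proof is in Appendix G. By (2), the exponents are sharp both for the worst-domain risk and for recovering $f^*$. Polynomial minimax rates are possible exactly when the path is non-pluripolar.

## 4 Example: Gaussian Spurious Features

Consider a continuous version of the model of Rosenfeld et al. (2021). The pair $(x_v,y)$ has an arbitrary fixed law, with $y\in\{0,1\}$. Given this pair, $x_s\sim\mathcal N((2y-1)\theta,I_d)$. We observe $x=\xi(x_v,x_s)$ for an arbitrary measurable injection $\xi$. With $\nu=P_0$,
$$p_\theta=\exp\big((2y-1)\theta^\top x_s-\theta^\top\theta/2\big),\qquad \|p_\theta\|_{L^q(\nu)}\le e^{(q-1)\|\theta\|_2^2/2}$$
for all $\theta\in\mathbb C^d$ and $q\ge2$. If $\mathbb E[y\mid x_v]\in\mathcal F$, both assumptions therefore hold on every polydisc containing $\Theta$, for a suitable $B$. Taking the polydisc large in Theorems 2–4 gives the following.

**Corollary 5.** *In this model, let $\gamma$ be as in Theorem 3, and let $\Theta$ be any box containing $0$ and the path. For almost every path and all $\eta\in(0,1/2)$ and $s>0$, there is $C$ such that*
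$$\Delta(\Phi)\le C\big(V_k(\Phi)^{1/2-\eta}+k^{-s}\big)\quad\text{for all }\Phi,k,$$
$$\mathbb E\,\mathcal E(\hat f)\le C\big[n^{-1/2+\eta}+(\log M/n)^{1-\eta}\big].$$

The exponents do not depend on $d$. When $\log M\ge\sqrt n$, the second bound is close to $\log M/n$, the usual rate for regression with direct samples from the unseen domain $\theta_0$.

## 5 Conclusion and Discussion

For analytic families, letting the number of moments grow turns the first-moment identity of CIL into a quantitative guarantee of full invariance on unseen domains. One quantity, $\omega$, governs both this guarantee and the minimax learning rate, and random drift makes it positive in every dimension. It remains open to determine the subpolynomial factors and the dependence of the constants on $d$.

## References

- B. Adcock, S. Brugiapaglia, X. Wang (2026). Into the danger zone: stable extrapolation in high-dimensional function and operator learning. arXiv:2609.36709.
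- K. Ahuja, J. Wang, A. Dhurandhar, K. Shanmugam, K. Varshney (2021). Empirical or invariant risk minimization? A sample complexity perspective. ICLR.
- M. Arjovsky, L. Bottou, I. Gulrajani, D. Lopez-Paz (2019). Invariant risk minimization. arXiv:1907.02893.
- E. Bedford, B. A. Taylor (1982). A new capacity for plurisubharmonic functions. Acta Math. 149.
- J. Chayes, L. Chayes, R. Durrett (1988). Connectivity properties of Mandelbrot's percolation process. Probab. Theory Related Fields 77.
- D. Coman, N. Levenberg, E. Poletsky (2005). Quasianalyticity and pluripolarity. J. Amer. Math. Soc. 18.
- J.-P. Demailly (1992). Regularization of closed positive currents and intersection theory. J. Algebraic Geom. 1.
- L. Demanet, A. Townsend (2019). Stable extrapolation of analytic functions. Found. Comput. Math. 19.
- K. Diederich, J. E. Fornæss (1982). A smooth curve in $\mathbb C^2$ which is not a pluripolar set. Duke Math. J. 49.
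- *Extrapolation beyond overlap: Minimax risk and model sensitivity.* arXiv:2612.45279.
- Y. Gu, C. Fang, P. Bühlmann, J. Fan (2024). Causality pursuit from heterogeneous environments via neural adversarial invariance learning. arXiv:2405.04715.
- Z. Huang, N. Deb, B. Sen (2022). Kernel partial correlation coefficient: a measure of conditional dependence. JMLR 23.
- B. Josefson (1978). On the equivalence between locally polar and globally polar sets for plurisubharmonic functions on $\mathbb C^n$. Ark. Mat. 16.
- P. Kamath, A. Tangella, D. Sutherland, N. Srebro (2021). Does invariant risk minimization capture invariance? AISTATS.
- M. Klimek (1991). *Pluripotential Theory.* Oxford University Press.
- D. Krueger et al. (2021). Out-of-distribution generalization via risk extrapolation (REx). ICML.
- Y. Lin, F. Zhou, et al. (2024). Continuous invariance learning. ICLR. arXiv:2310.05348.
- A. Logunov (2018). Nodal sets of Laplace eigenfunctions: polynomial upper estimates of the Hausdorff measure. Ann. of Math. 187.
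- T. Ohsawa, K. Takegoshi (1987). On the extension of $L^2$ holomorphic functions. Math. Z. 195.
- R. Patel (2026). What environment invariance identifies: minimal invariant sets in reproducing kernel Hilbert spaces. arXiv:2611.30609.
- N. Pfister, P. Bühlmann, J. Peters (2019). Invariant causal prediction for sequential data. JASA 114.
- R. Pogodin et al. (2023). Efficient conditionally invariant representation learning. ICLR.
- E. Rosenfeld, P. Ravikumar, A. Risteski (2021). The risks of invariant risk minimization. ICLR.
- H. Wang, H. He, D. Katabi (2020). Continuously indexed domain adaptation. ICML.
- Y. Zhou et al. (2026). Is spurious correlation removal always learnable? arXiv:2606.12930.

## A Limitations

Theorems 2 and 4 use Assumption 1, which the first-moment identity of Lin et al. does not need. The upper-bound constants come from a compactness argument and are not explicit. Our lower bounds concern the full classes defined by the assumptions, so a particular family, such as that of Section 4, may admit faster rates. We make no claim about efficient optimization and report no experiments.

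## B Related Work

**Invariance learning.** Besides Lin et al. (2024), the closest work is Kamath et al. (2021, Section 5), to whom the idea of extending invariance by analyticity is due. Theorem 2 is quantitative, has the optimal exponent, and applies to curves of measure zero. The finite-sample result of Lin et al. bounds the penalized training objective under strong convex-concavity, whereas Theorem 4 bounds the risk on unseen domains.

Gu et al. (2024) obtain nonparametric rates for coordinate-selecting featurizers from finitely many environments, under an identification condition on those environments. Patel (2026) proves recovery of invariant sets under a margin condition, and Zhou et al. (2026) give local minimax rates for invariant subspaces. Pfister et al. (2019) test invariance along time in linear models. Matching more than one moment of a domain index appears in Wang et al. (2020), and Legendre scores go back to Neyman's smooth test.

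**Extrapolation and pluripolar sets.** Stable extrapolation of analytic functions is studied by Demanet and Townsend (2019) and Adcock et al. (2026). Harmonic measure enters minimax extrapolation in arXiv:2612.45279. Theorem 2(iii) follows from standard theory, and the construction in Lemma 7 follows Demailly (1992).

Diederich and Fornæss (1982) constructed a smooth non-pluripolar curve, while Coman et al. (2005) proved that quasianalytic curves are pluripolar. We know of no earlier version of Theorem 3. Its proof combines a descent on doubling indices, in the spirit of Logunov (2018), with a recursion familiar from fractal percolation (Chayes et al., 1988).

## C Proofs of Proposition 1 and Lemma 1

*Proof of Lemma 1.* The optimal heads are the conditional means, so the formula is Pythagoras' identity. All terms vanish if and only if the conditional laws of $t$ given $(Z,y)$ and given $Z$ almost surely have the same moments. Laws on $[0,1]$ are determined by their moments. ∎

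*Proof of Proposition 1.* Let $\pi_0$ equal $0.9$ on $[0,1]$ and decrease linearly to $0.1$ at $3$. Take polynomials $\pi_i\to\pi_0$ uniformly on $[0,3]$. For $j\ge1$ we have $\int_0^1\pi_i\psi_j\to0$. Hence, for large $i$, the polynomial
$$\pi=\pi_i-\sum_{j=1}^k\Big(\int_0^1\pi_i\psi_j\Big)\psi_j$$
is within $0.05$ of $\pi_0$ on $[0,3]$. It is orthogonal to $\psi_1,\dots,\psi_k$.

Each probability $P_t(x,y)$ is affine in $\pi(t)$, so $\mathbb E[\psi_j(t)\mid x,y]=0$ for $1\le j\le k$. Thus $V_k(\Phi)=0$ for all $\Phi$. Under the training law, the two bits are conditionally independent given $y$, and $x_s$ has accuracy at least $0.85>3/4$. The Bayes classifier is therefore $x_s$. Its accuracy at $\theta=3$ is $\pi(3)\le0.15$. ∎

## D Two Lemmas on Holomorphic Functions

Let $\mathbb D(z,\rho)$ be the closed polydisc of radius $\rho$ about $z$. Put $m_v(z,\rho)=\max_{\mathbb D(z,\rho)}v$ and $m_v(\rho)=m_v(0,\rho)$. We use five classical facts; see Klimek (1991) for the first four.

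**(F1) Convexity.** For psh $v$, the function $m_v(z,\rho)$ is finite, nondecreasing and convex in $\log\rho$.

**(F2) Two constants.** Let $O$ be a bounded connected open set. Let $E,L\subset O$ be compact, with $E$ non-pluripolar. There is $\alpha\in(0,1)$ such that every psh $v$ on $O$ satisfies
$$\max_Lv\le\alpha\max_Ev+(1-\alpha)\sup_Ov.$$

**(F3) Upper limits** (Hartogs; Bedford and Taylor, 1982; Josefson, 1978). Let $v_i\le0$ be psh on $\Omega$, let $w=\limsup_iv_i$, and let $v$ be the upper semicontinuous regularization of $w$. Then $v$ is psh or identically $-\infty$, and $\{w<v\}$ is pluripolar. Also $\limsup_i\max_Lv_i\le\max_Lv$ for every compact $L\subset\Omega$.

**(F4) Regularity of boxes.** A nondegenerate real box is non-pluripolar. If $v$ is psh near the box and $v\le c$ on the box outside a pluripolar set, then $v\le c$ on the whole box.

**(F5) Extension** (Ohsawa and Takegoshi, 1987). If $\varphi$ is psh on $\Omega$ and $\varphi(z_0)>-\infty$, there is a holomorphic $U$ on $\Omega$ with $U(z_0)=e^{\varphi(z_0)}$ and $\int_\Omega|U|^2e^{-2\varphi}\le C_\Omega$. The constant depends only on the bounded convex set $\Omega$.

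The first lemma shows that finitely many averages along a rough path propagate smallness with the full exponent.

**Lemma 6.** *Let $0<a<\omega$ and $s>0$. There is $C$ such that, for every $k\ge1$ and every holomorphic $U$ with $\|U\|_\Omega\le1$,*
$$\|U\|_\Theta\le C\big(\|\Pi_k(U\circ\gamma)\|_2+k^{-s}\big)^a .$$

*Proof.* Suppose not. Then there are $U_i,k_i$ with $\|U_i\|_\Theta>i\,\varepsilon_i^a$, where $\varepsilon_i=\|\Pi_{k_i}(U_i\circ\gamma)\|_2+k_i^{-s}$. In particular $\varepsilon_i\to0$. Put $v_i=\log|U_i|/\log(1/\varepsilon_i)$, and define $w,v$ as in (F3). That fact gives $\max_\Theta v\ge-a$, so $v$ is psh.

We claim that $v(z)\le-1$ at every point $z=\gamma(t)$ where $w(z)=v(z)$. We may assume $v(z)>-\infty$.

Fix $0<\kappa<\min\{1,1/(2s)\}$ and put $h_i=\varepsilon_i^\kappa$. Then $k_i\ge\varepsilon_i^{-1/s}\ge h_i^{-2}$. Choose a subinterval of $[0,1]$ of length $h_i$ containing $t$. By rescaling a fixed bump function, choose a smooth probability density $\chi_i$ supported in it, with $\|\chi_i^{(l)}\|_\infty\le C_lh_i^{-l-1}$ for every $l\ge0$. Fix $l$ with $\kappa(l-1)\ge1$. For large $i$, Jackson's theorem gives
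$$\|\chi_i-\Pi_{k_i}\chi_i\|_2\le Ck_i^{-l}h_i^{-l-1}\le Ch_i^{l-1}\le C\varepsilon_i .$$
Since $|U_i|\le1$, it follows that
$$\Big|\int_0^1(U_i\circ\gamma)\chi_i\Big|\le\varepsilon_i\|\chi_i\|_2+C\varepsilon_i\le C\varepsilon_i^{1-\kappa}. \tag{3}$$

Now let $c>v(z)$. By upper semicontinuity and (F3), $|U_i|\le\varepsilon_i^{-c}$ on a fixed polydisc about $z$ for all large $i$. Cauchy's estimates and the Hölder continuity of $\gamma$ then give
$$|U_i(\gamma(t'))-U_i(z)|\le C\varepsilon_i^{-c}h_i^\beta\qquad\text{for }|t'-t|\le h_i.$$
With (3), this yields $|U_i(z)|\le C\varepsilon_i^{1-\kappa}+C\varepsilon_i^{\kappa\beta-c}$. Letting $i\to\infty$ and then $c\downarrow v(z)$, we get
$$v(z)=w(z)\le\max\{-1+\kappa,\ v(z)-\kappa\beta\}.$$
Hence $v(z)\le-1+\kappa$. Letting $\kappa\downarrow0$ proves the claim.

By (F3), some psh function $\varphi$ on $\mathbb C^d$ equals $-\infty$ on $\{w<v\}$. Subtracting a constant, we may assume $\varphi\le0$ on $\Omega$. By the claim, $v+\lambda\varphi$ is admissible for every $\lambda>0$, so it is at most $-\omega$ on $\Theta$. Letting $\lambda\downarrow0$ gives $v\le-\omega$ on $\Theta\setminus\{\varphi=-\infty\}$. By (F4) this holds on all of $\Theta$, which contradicts $\max_\Theta v\ge-a$. ∎

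The second lemma supplies the functions used in all our lower bounds.

**Lemma 7.** *Let $b>\omega$. There is $\theta_1\in\Theta$ such that, for all small $\varepsilon>0$, some holomorphic function $A$ on $\Omega$ is real on $\Theta$ and satisfies*
$$\|A\|_\Omega\le1/8,\qquad\|A\|_K\le\varepsilon,\qquad A(\gamma(0))=0,\qquad A(\theta_1)=\varepsilon^b .$$

*Proof.* If $b>1$, take any $\theta_1\ne\gamma(0)$, and let $A$ be $\varepsilon^b$ times a fixed real affine function that equals $0$ at $\gamma(0)$ and $1$ at $\theta_1$.

Otherwise fix $\omega<b'<b\le1$. There are an admissible $v$ and $\theta_1\in\Theta$ with $v(\theta_1)>-b'$. Multiplying $v$ by a constant slightly larger than one, we may also assume that $v<-1$ on a neighborhood of $K$.

Apply (F5) with $\varphi=v\log(1/\varepsilon)$ and $z_0=\theta_1$. The resulting function has $U(\theta_1)\ge\varepsilon^{b'}$. By the mean value inequality, $|U|\le C\varepsilon$ on a smaller fixed neighborhood of $K$, and $|U|\le C_L$ on each compact $L\subset\Omega$. These constants do not depend on $\varepsilon$.

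Let $T(z)=\theta_1+(1-\lambda)(z-\theta_1)$, with a fixed $\lambda>0$ so small that $T(K)$ lies in that smaller neighborhood. By convexity, $T(\Omega)$ is relatively compact in $\Omega$. The holomorphic function
$$U_1(z)=\tfrac12\big(U(Tz)+\overline{U(T\bar z)}\big)$$
is real on $\Theta$. It satisfies $\|U_1\|_\Omega\le C$, $\|U_1\|_K\le C\varepsilon$ and $U_1(\theta_1)\ge\varepsilon^{b'}$. Set
$$A=\varepsilon^b\,\frac{U_1-U_1(\gamma(0))}{U_1(\theta_1)-U_1(\gamma(0))}.$$
Since $b'<1$, the denominator is at least $\varepsilon^{b'}/2$ for small $\varepsilon$. Thus $\|A\|_\Omega\le C\varepsilon^{b-b'}$ and $\|A\|_K\le C\varepsilon^{1+b-b'}$, which suffices. ∎

## E Proof of Theorem 2

*(i)* Write $Q(\cdot\mid z)=P(y\in\cdot\mid Z=z)$. For a measurable set $S$ of pairs $(z,y)$, with sections $S_z$, put
$$G=\mathbf 1_S(Z,y)-Q(S_Z\mid Z),\qquad U(\theta)=\int Gp_\theta\,d\nu .$$
Then $|G|\le1$ and $\mathbb E[G\mid Z]=0$. The function $U$ is holomorphic with $\|U\|_\Omega\le B$. The $j$th Legendre coefficient of $U\circ\gamma$ is
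$$\mathbb E[G\psi_j(t)]=\mathbb E\big[G\,\big(\mathbb E[\psi_j(t)\mid Z,y]-\mathbb E[\psi_j(t)\mid Z]\big)\big],$$
which is zero for $j=0$. By Cauchy–Schwarz and Lemma 1, $\|\Pi_k(U\circ\gamma)\|_2^2\le V_k(\Phi)$.

Apply Lemma 6 to $U/B$, with $s/a$ in place of $s$. We obtain $\|U\|_\Theta\le C(V_k(\Phi)^{a/2}+k^{-s})$, uniformly in $S$. For fixed $\theta$, the supremum of $|U(\theta)|$ over $S$ is the total variation distance between two laws of $(Z,y)$ with the same $Z$-marginal. It therefore equals $\mathbb E_\theta\mathrm{TV}(P_\theta(y\in\cdot\mid Z),Q(\cdot\mid Z))$, which proves (i).

*(ii)* Take $A$ from Lemma 7. Let $x,y\in\{\pm1\}$, $P_\theta(x,y)=(1+A(\theta)xy)/4$ and $\Phi(x)=x$. Assumption 1 holds with $\nu$ uniform.

Let $A_j$ be the Legendre coefficients of $A\circ\gamma$. For $j\ge1$ we have $\mathbb E[\psi_j\mid x]=0$ and $\mathbb E[\psi_j\mid x,y]=xyA_j/(1+A_0xy)$. Hence
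$$V_k(\Phi)=\frac{\sum_{j=1}^kA_j^2}{1-A_0^2}\le2\varepsilon^2 .$$
On the other hand, $\Delta(\Phi)=\frac12\|A-A_0\|_\Theta\ge\varepsilon^b/4$, because $A$ takes both values $0$ and $\varepsilon^b$ on $\Theta$.

*(iii)* If $K$ is non-pluripolar, (F2) gives $\omega>0$. Conversely, suppose $K\subset\{\varphi=-\infty\}$ with $\varphi$ psh and $\varphi\le0$ on $\Omega$. Then $\lambda\varphi$ is admissible for all $\lambda>0$. By (F4), $\varphi$ is finite somewhere on $\Theta$, so $\omega=0$.

For the last claim, let $\Theta\subset\mathbb D(0,R_0)$ and $R>2R_0$, and let $v$ be admissible. By (F2) on the open polydisc of radius $2R_0$,
$$m_v(R_0)\le-\alpha+(1-\alpha)m_v(2R_0),$$
with $\alpha$ independent of $R$. By (F1), $m_v(2R_0)\le(1-\mu)m_v(R_0)$, where $\mu=\log2/\log(R/R_0)$. Combining the two gives $m_v(R_0)\le-\alpha/(\alpha+\mu)$, so $\omega\ge\alpha/(\alpha+\mu)$. ∎

## F Proof of Theorem 3

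We work with the graph $\Gamma=\{(t,X(t)):t\in[0,1]\}\subset\mathbb C^{1+d}$ and use the maximum norm. Given a psh function, we will zoom in along $\Gamma$ so that its doubling index halves at each step. The total decrease of the function is then finite.

**Step 1: rescaling.** For $I=[t_0,t_0+h]$, put
$$T_I(u)=\sum_{j=0}^rX^{(j)}(t_0)\frac{u^j}{j!},\qquad X_I(u)=h^{-r-1/2}\big(X(t_0+hu)-T_I(hu)\big),\quad u\in[0,1].$$
The process $X_I$ depends only on the increments of $W$ over $I$, and it has the law of $X$. The map
$$F_I(u,w)=\big(t_0+hu,\ T_I(hu)+h^{r+1/2}w\big)$$
is a polynomial automorphism of $\mathbb C^{1+d}$. It carries the graph of $X_I$ onto the part of $\Gamma$ over $I$. Write $z_I=F_I(0)=(t_0,X(t_0))$.

For $v$ psh on $\mathbb C^{1+d}$, define the doubling index $N(v)=m_v(4)-m_v(2)$. By (F2) and (F4), there is $C_0=C_0(d)$ such that
$$\max_{[0,1]^{1+d}}v\ge m_v(2)-C_0N(v). \tag{4}$$
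Fix $\rho<1$, with $1/\rho$ an integer, so small that
$$\frac{4(r+1)C_0\log2}{\log(1/\rho)}\le\frac12. \tag{5}$$
Divide $[0,1]^{1+d}$ into cubes of side $\rho$.

**Step 2: a self-reproducing event.** Let $\mathcal G_0$ be the set of $C^r$ paths starting at $0$ with the following two properties:

- all derivatives of order at most $r$ are bounded by $\Lambda$;
- for each of the cubes, the graph stays in that cube during some time interval of length $\tau$.

The Cameron–Martin space of $X$ is uniformly dense in the continuous paths starting at $0$, so $X$ has full support in that space. Hence, with positive probability, $\Gamma$ meets the interior of every cube. We can therefore fix $\Lambda$ large and $\tau$ small so that $\Pr(X\in\mathcal G_0)=2p>0$.

Fix $h\le\rho$, with $1/h$ an integer, so small that
$$h^{-1}(1-p)^{\lfloor\tau/h\rfloor-1}\le p,\qquad 2(1+3\Lambda)h^{1/4}\le1. \tag{6}$$
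Call the intervals $[ih,(i+1)h]\subset[0,1]$ *cells*. Let $\mathcal G_{j+1}$ consist of the paths in $\mathcal G_0$ for which every time interval of length $\tau$ contains a cell $I$ with $X_I\in\mathcal G_j$. By induction, these sets decrease.

Suppose $\Pr(X\in\mathcal G_j)\ge p$. For a path in $\mathcal G_0\setminus\mathcal G_{j+1}$, some $\lfloor\tau/h\rfloor-1$ consecutive cells all have $X_I\notin\mathcal G_j$. The processes $X_I$ are independent across cells, so (6) gives $\Pr(X\in\mathcal G_{j+1})\ge2p-p=p$.

Thus $\mathcal G=\bigcap_j\mathcal G_j$ has probability at least $p$. Since there are finitely many cells, we obtain:

$(*)$ If $X\in\mathcal G$, then each cube contains $z_I$ for some cell $I$ with $X_I\in\mathcal G$.

**Step 3: geometry of $F_I$.** Let $X\in\mathcal G_0$ and let $I$ be a cell. On the complex unit disc, $T_I$ is $3\Lambda$-Lipschitz. Hence, on $\mathbb D(0,2h^{-1/4})$, the map $F_I$ has Lipschitz constant at most $(1+3\Lambda)h^{1/2}\le h^{1/4}/2$. Consequently
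$$F_I\big(\mathbb D(0,2h^{-1/4})\big)\subset\mathbb D(z_I,1),\qquad F_I\big(\mathbb D(0,2)\big)\supset\mathbb D(z_I,h^{r+1}). \tag{7}$$
For the second inclusion, a point within $h^{r+1}$ of $z_I$ has a preimage $(u,w)$ with $|u|\le h^r\le1$ and $|w|\le(1+3\Lambda)h^{1/2}\le1$.

**Step 4: one step of descent.** Let $X\in\mathcal G$ and let $v$ be psh on $\mathbb C^{1+d}$. Apply $(*)$ to a cube containing a maximizer in (4). This gives a cell $I$ with $X_I\in\mathcal G$ and $z_I\in[0,1]^{1+d}$ such that
$$m_v(z_I,\rho)\ge m_v(2)-C_0N(v),\qquad m_v(z_I,1)\le m_v(2).$$
Put $v'=v\circ F_I$ and $C_1=C_0(r+1)\log(1/h)/\log(1/\rho)$. By (7) and convexity at the radii $h^{r+1}\le\rho<1$,
$$m_{v'}(2)\ge m_v(z_I,h^{r+1})\ge m_v(2)-C_1N(v). \tag{8}$$
By (7) again, $m_{v'}(2h^{-1/4})\le m_v(2)$. Convexity at the radii $2<4\le2h^{-1/4}$, together with (8) and (5), gives
$$N(v')\le\frac{\log2}{\frac14\log(1/h)}\,C_1N(v)\le\frac{N(v)}2. \tag{9}$$

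**Step 5: conclusion.** Since $X_I\in\mathcal G$, we can repeat Step 4 with $(X_I,v')$, and so on. Let $H_j$ be the composition of the first $j$ maps obtained. By (8) and (9),
$$\max_{H_j(\mathbb D(0,2))}v\ge m_v(2)-2C_1N(v)\qquad\text{for all }j.$$
Each map sends $\mathbb D(0,2)$ into itself with Lipschitz constant at most $1/2$, and $H_j(0)\in\Gamma$. The maximizers therefore approach the compact set $\Gamma$. By upper semicontinuity, $\max_\Gamma v>-\infty$. As $v$ was arbitrary, $\Gamma$ is non-pluripolar whenever $X\in\mathcal G$.

Every nondegenerate interval with rational endpoints contains infinitely many disjoint intervals $I$. By independence, almost surely one of them has $X_I\in\mathcal G$. Since $F_I$ is an automorphism, almost surely the graph of $X$ over every nondegenerate interval is non-pluripolar.

Finally, suppose that a psh function $\varphi$ on $\mathbb C^d$ equals $-\infty$ on $\gamma(I)$. Then $(u,w)\mapsto\varphi(\gamma_0(u)+\Sigma w)$ equals $-\infty$ on the graph over $I$. This function is psh, and it is not identically $-\infty$ because $\Sigma$ is invertible. This is a contradiction. ∎

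## G Proof of Theorem 4

### G.1 Upper Bound

Fix $a<a_1<a_2<\omega$. Choose $q\ge2$ with $1/a_1+1/q\le1/a$, and $s\ge1$ with $a_2s/(s+1)\ge a_1$. Put $L=\log(Mn)$ and $\delta_f=\|f-f^*\|_{L^2(\nu)}$.

**Concentration.** Since $f^*$ has constant risk, $\mathbb E[\ell_{f^*}\psi_j]=0$ for $j\ge1$. By Hoeffding's inequality, $f^*$ is feasible in (1) with probability at least $1-2/n$.

We have $|\ell_f-\ell_{f^*}|\le2|f-f^*|$. Hölder's inequality and $|f-f^*|\le1$ give $\mathbb E(f-f^*)^2\le B^q\delta_f^{2-2/q}$. By Bernstein's inequality and a union bound, with probability at least $1-C/n$,
$$\big|(\hat{\mathbb E}-\mathbb E)[(\ell_f-\ell_{f^*})\psi_j]\big|\le C\sqrt{2j+1}\,\Big(\delta_f^{1-1/q}\sqrt{L/n}+L/n\Big) \tag{10}$$
for all $f\in\mathcal F$ and $0\le j\le n$. Since $\mathcal E\le1$, the two exceptional events contribute $O(1/n)$ to the expectation. We work outside them.

**Propagation.** Put $\delta=\delta_{\hat f}$ and
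$$U(\theta)=\int(\ell_{\hat f}-\ell_{f^*})p_\theta\,d\nu,\qquad \epsilon=\sqrt{\frac{\log n}{n}}+\delta^{1-1/q}\sqrt{\frac Ln}+\frac Ln .$$
Then $\|U\|_\Omega\le2B\delta$ and $\mathcal E(\hat f)=\max_\Theta U$.

Let $u_j$ be the Legendre coefficients of $U\circ\gamma$. Both $\hat f$ and $f^*$ are feasible, so (10) gives $|u_j|\le C\sqrt j\,\epsilon$ for $1\le j\le n$. Since $\hat{\mathbb E}\ell_{\hat f}\le\hat{\mathbb E}\ell_{f^*}$, it also gives $u_0\le C\epsilon$. We claim that
$$\mathcal E(\hat f)\le C\delta^{1-a_1}\epsilon^{a_1}. \tag{11}$$

If $\delta\le\epsilon$, this follows from $\|U\|_\Omega\le2B\delta$. Otherwise take $k=\lceil(\delta/\epsilon)^{1/(s+1)}\rceil\le n$, so that $\|\Pi_k((U-u_0)\circ\gamma)\|_2\le Ck\epsilon$. Lemma 6, applied to $(U-u_0)/(4B\delta)$ with exponent $a_2$, yields
$$\|U-u_0\|_\Theta\le C\delta\,(k\epsilon/\delta+k^{-s})^{a_2}\le C\delta\,(\epsilon/\delta)^{a_1}.$$
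Adding $u_0\le C\epsilon\le C\delta^{1-a_1}\epsilon^{a_1}$ proves (11).

**Solving the inequality.** Let $D=\mathcal E(\hat f)^{1/2}$. By (2), $\delta\le D$, so (11) implies
$$D^{1+1/a_1}\le C\Big(\sqrt{\log n/n}+D^{1-1/q}\sqrt{L/n}+L/n\Big).$$
Considering which of the three terms is largest, we get
$$D^2\le C\Big[(\log n/n)^{a_1/(1+a_1)}+(L/n)^{1/(1/a_1+1/q)}+(L/n)^{2a_1/(1+a_1)}\Big].$$
The first term is $O(n^{-a/(1+a)})$. The last two exponents are at least $a$, and $L/n\le2$, so these terms are $O((L/n)^a)$. Finally, $(L/n)^a\le(\log M/n)^a+Cn^{-a/(1+a)}$. ∎

### G.2 Lower Bound

It suffices to obtain each term separately and then use the construction for the larger one. Take $A,\theta_1$ from Lemma 7 and write $\zeta=\varepsilon^b=A(\theta_1)\le1/8$. Below, $c_0>0$ is a small constant.

In both constructions the law of $x$ does not depend on $\theta$, and $y\mid x\sim\mathrm{Bernoulli}(\eta_\theta(x))$. The function $\eta_\theta$ is affine in $A(\theta)$, and we check three properties:

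- (a) $|\eta_\theta-1/2|\le1/4$ for all $\theta\in\Omega$;
- (b) $\eta_{\theta_0}=f^*$ for some $\theta_0\in\Theta$;
- (c) $\mathbb E_\theta[y\mid f^*(x)]=f^*(x)$ for all $\theta\in\Theta$.

By (a), the densities with respect to $P_{\theta_0}$ are bounded by $3$ on $\Omega$. By (c), the risk of $f^*$ is the constant $\mathbb E[f^*(1-f^*)]$. Assumptions 1 and 2 therefore hold, with $\mathcal F$ the set of candidates for $f^*$. We also use that the Kullback–Leibler divergence between Bernoulli laws with means $\eta,\eta'\in[1/4,3/4]$ is at most $6(\eta-\eta')^2$.

**The term $(\log M/n)^b$.** Let $m=\lfloor\log_2M\rfloor\le2n$ and $\varepsilon^2=c_0m/n$. Let $x=(i,\sigma)$ be uniform on $\{1,\dots,m\}\times\{\pm1\}$. For $\xi\in\{0,1\}^m$, put
$$\eta^\xi_\theta(x)=\tfrac12+\sigma\big(\zeta-\xi_iA(\theta)\big),\qquad f^*_\xi(x)=\tfrac12+\sigma\zeta(1-\xi_i).$$
Property (a) is immediate, and (b) holds with $\theta_0=\theta_1$. For (c), note that $\eta^\xi_\theta=f^*_\xi$ when $\xi_i=0$. When $\xi_i=1$, averaging $\eta^\xi_\theta$ over $\sigma$ gives $1/2=f^*_\xi$.

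Changing one bit of $\xi$ changes the law of the sample by a divergence of at most $6n\varepsilon^2/m=6c_0$. It changes $f^*_\xi$ only on the corresponding block, by squared distance $\zeta^2/m$. Assouad's lemma gives risk at least $c\zeta^2\ge c'(\log M/n)^b$.

**The term $n^{-b/(1+b)}$.** Here the two hypotheses have different domains $\theta_0$. Choose $\varepsilon$ so that $\zeta^2\varepsilon^2=c_0/n$. Let $\phi$ be a uniform angle, let $\sigma$ be an independent uniform sign, and put $\phi'=\phi+\sigma\zeta$ modulo $2\pi$. Take $x=(\phi,\phi')$ and $\varrho=\cos\zeta$. The addition formula for the cosine gives
$$\mathbb E[\cos\phi'\mid\phi]=\varrho\cos\phi,\qquad|\cos\phi'-\varrho\cos\phi|\le\zeta, \tag{12}$$
and the same statements hold with $\phi$ and $\phi'$ exchanged. Define
$$f_0=\tfrac12+\tfrac18\cos\phi,\qquad \eta^0_\theta=f_0+\frac{A(\theta)}{8\zeta}\,\varrho\,(\cos\phi'-\varrho\cos\phi),$$
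$$f_1=\tfrac12+\tfrac18\varrho\cos\phi',\qquad \eta^1_\theta=f_0+\frac{A(\theta)}{8\zeta}\,(\varrho\cos\phi'-\cos\phi).$$

Property (a) follows from (12) and $\|A\|_\Omega\le1/8$. For (b), we have $\eta^0_{\gamma(0)}=f_0$ and $\eta^1_{\theta_1}=f_1$. For (c), (12) gives $\mathbb E[\eta^0_\theta\mid\phi]=f_0$ and $\mathbb E[\eta^1_\theta\mid\phi']=f_1$. The invariant predictors of the two families are thus $f_0$ and $f_1$, and
$$\|f_0-f_1\|^2_{L^2(\nu)}=\frac{\sin^2\zeta}{128}.$$

For $\theta\in K$, however,
$$|\eta^0_\theta-\eta^1_\theta|=\frac{|A(\theta)|}{8\zeta}(1-\varrho^2)\,|\cos\phi|\le\zeta\varepsilon .$$
The divergence between the two sample laws is therefore at most $6n\zeta^2\varepsilon^2=6c_0$. Le Cam's two-point bound gives risk at least $c\zeta^2=c\,(c_0/n)^{b/(1+b)}$. ∎
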